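# Escaping Saddle Points with Optimal Gradient Complexity in Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary point of a nonconvex minimax problem may be a saddle point of the primal function. We determine, up to logarithmic factors, how many stochastic gradients are needed to avoid such points when the problem is strongly concave in the dual variable, with condition number $\kappa$. The PRGDA algorithm of Xian, Huang and Huang finds an $O(\epsilon,\sqrt{\kappa^3\rho\epsilon})$ second-order stationary point with $\tilde O(\kappa^3\epsilon^{-3})$ stochastic gradients. Under weaker noise assumptions, we find an $(\epsilon,\sqrt{\kappa^{3/2}\rho\epsilon})$ second-order stationary point with $\tilde O(\kappa^{3/2}\epsilon^{-3})$ stochastic gradients. More generally, for a small curvature tolerance $\gamma$ and $\epsilon=O(\gamma\kappa^{-3/2})$, we prove that the complexity is $\tilde\Theta(\kappa^{3/2}\epsilon^{-3}+\kappa^5\gamma^{-5})$. The algorithm uses no second-order derivatives, and the lower bounds hold for all randomized algorithms.

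## 1 Introduction

Adversarial training, robust learning and policy evaluation all lead to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathbb R^{d_2}}f(x,y),\qquad f(x,y)=\mathbb E_\xi F(x,y;\xi).\tag{1}$$

We consider the case where $f$ is strongly concave in $y$, may be nonconvex in $x$, and is accessible only through the gradients $\nabla F(x,y;\xi)$. A point $x$ is an **$(\epsilon,\gamma)$ second-order stationary point** (SOSP) if

$$\|\nabla\Phi(x)\|\le\epsilon\quad\text{and}\quad\nabla^2\Phi(x)\succeq-\gamma I .$$

Throughout, $\kappa$ is the condition number and $\rho$ is the Lipschitz constant of $\nabla^2f$.

### 1.1 Minimax Optimization

Xian et al. (2025) proved that PRGDA reaches an $O(\epsilon,\sqrt{\kappa^3\rho\epsilon})$-SOSP with $\tilde O(\kappa^3\epsilon^{-3})$ stochastic gradients. This matched the cost of first-order stationarity for SREDA (Luo et al., 2020). To our knowledge, it is still the best second-order guarantee for (1) from stochastic gradients alone.

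The first-order problem has since advanced. VR-SPDE (Zhang et al., 2026a) attains $O(\kappa^{3/2}\epsilon^{-3})$, and Zhang et al. (2026b) and Song & Xu (2026) give matching lower bounds for zero-respecting algorithms. These results do not control curvature. We show that saddle points can be escaped at the same cost, and we determine the cost of stricter curvature tolerances.

**Table 1.** Stochastic gradient complexity for (1). Only $\kappa,\epsilon,\gamma$ are shown in the last column. The rows with general $\gamma$ assume $\epsilon=O(\gamma\kappa^{-3/2})$.

| Name | Reference | Guarantee | Complexity |
|---|---|---|---|
| SREDA | Luo et al. (2020) | first order | $O(\kappa^3\epsilon^{-3})$ |
| VR-SPDE | Zhang et al. (2026a) | first order (Moreau envelope) | $O(\kappa^{3/2}\epsilon^{-3})$ |
| PRGDA | Xian et al. (2025) | $(\epsilon,\sqrt{\kappa^3\rho\epsilon})$ | $\tilde O(\kappa^3\epsilon^{-3})$ |
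| PRGDA, run with smaller $\epsilon$ | Xian et al. (2025) | $(\epsilon,\gamma)$ | $\tilde O(\kappa^3\epsilon^{-3}+\kappa^{12}\gamma^{-6})$ |
| **ERGDA** | Corollary 1 | $(\epsilon,\sqrt{\kappa^{3/2}\rho\epsilon})$ | $\tilde O(\kappa^{3/2}\epsilon^{-3})$ |
| **ERGDA** | Theorem 1 | $(\epsilon,\gamma)$ | $\tilde O(\kappa^{3/2}\epsilon^{-3}+\kappa^5\gamma^{-5})$ |
| **Lower bound** | Theorem 2 | $(\epsilon,\gamma)$ | $\Omega(\kappa^{3/2}\epsilon^{-3}+\kappa^5\gamma^{-5})$ |

### 1.2 Contributions

- We propose Envelope Recursive Gradient Descent Ascent (ERGDA). Compared with the minimax theorem of Xian et al., it reduces the complexity by a factor $\kappa^{3/2}$ and the curvature tolerance by a factor $\kappa^{3/4}$. It also replaces their almost-sure noise assumptions by second-moment assumptions.
- We give a negative curvature search for the Moreau envelope of $\Phi$, whose Hessian cannot be sampled directly. It uses $\tilde O(\kappa^2\gamma^{-2})$ stochastic gradients and needs no regularity of the sample Hessians.
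- We prove that both $\kappa^{3/2}\epsilon^{-3}$ and $\kappa^5\gamma^{-5}$ are necessary for every randomized algorithm. The first bound holds even under the almost-sure assumptions of Xian et al., so the exponent $3/2$ is optimal in their setting.

## 2 Related Work

### 2.1 Stochastic and Second-Order Minimax Optimization

Luo et al. (2022) find SOSPs of $\Phi$ by cubic regularization with exact derivatives. Ma et al. (2026) give a stochastic Newton method that samples Hessians as well as gradients.

The Moreau envelope of $\Phi$ is a standard tool for improving the dependence on $\kappa$ (Lin et al., 2020). Zhou et al. (2026) showed that its Hessian is $O(\kappa^{3/2}\rho)$-Lipschitz, compared with $O(\kappa^3\rho)$ for $\Phi$, and used this in a deterministic Newton method. Our curvature tolerance rests on their observation, which we rederive in Proposition 1.

### 2.2 Perturbed Gradient Descent and Negative Curvature

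Jin et al. (2017) analyzed escape from saddle points by coupling two trajectories. Natasha 2 (Allen-Zhu, 2018) combines Oja's method (Oja, 1982) with randomly signed curvature steps. NEON and Neon2 (Xu et al., 2018; Allen-Zhu & Li, 2018) replace Hessian-vector products by gradient differences. We use all of these ideas.

For minimization, Fang et al. (2018) and Arjevani et al. (2020) obtain $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$. Chen et al. (2026) report that Wu et al. removed the middle term. We therefore do not claim the single-level rate $\epsilon^{-3}+\gamma^{-5}$ as new.

Our inner solver uses the SARAH recursion (Nguyen et al., 2017). Our outer estimator arranges SPIDER differences (Fang et al., 2018) on a binary tree, a device from private optimization (Dwork et al., 2010; Asi et al., 2021).

### 2.3 Lower Bounds

Our hard instances build on the chain of Carmon et al. (2020), the smooth noise gate of Arjevani et al. (2023), and the negative curvature chain of Arjevani et al. (2020). We transfer them to (1) by the quadratic lifting of Zhang et al. (2026b), and show that this lifting also amplifies negative curvature by a factor of order $\kappa$. That paper leaves open the extension beyond zero-respecting algorithms, which Theorem 2(a) provides at high accuracy. Peng et al. (2026) study lower bounds under individual smoothness for finite-sum minimization.

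## 3 Preliminary

Norms are Euclidean or spectral, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 1.** For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave. Its maximizer is $y^*(x)$.

**Assumption 2.** For all $a,b\in\mathbb R^{d_1+d_2}$, we have $\mathbb E\nabla F(a;\xi)=\nabla f(a)$ and

$$\|\nabla F(a;\xi)-\nabla f(a)\|_{\rm rms}\le\sigma,\qquad \|\nabla F(a;\xi)-\nabla F(b;\xi)\|_{\rm rms}\le L\|a-b\|.$$

**Assumption 3.** The Hessian $\nabla^2f$ is $\rho$-Lipschitz.

Xian et al. require both inequalities of Assumption 2 for every sample $\xi$. We call that stronger condition **Assumption 2′**. They also allow a constraint on $y$, but use $\nabla_yf(x,y^*(x))=0$, under which the constraint is inactive.

Let $\kappa=L/\mu$. The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y_0-y^*(x_0)\|\le D$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, the tolerances, $d_1$, $D$ and the inverse failure probability.

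We work in the rescaled variable $z=(x,w)$, where $y=\sqrt\kappa\,w$. Let $Jx=(x,0)$, so that $J^\top z=x$. Define

$$G(z;\xi)=\Big(\nabla_xF(x,\sqrt\kappa w;\xi)+2Lx,\;-\sqrt\kappa\,\nabla_yF(x,\sqrt\kappa w;\xi)\Big).$$

Write $G(z)=\mathbb EG(z;\xi)$ and $G_c(z)=G(z)-2LJc$, and let $M(z)$ be the Jacobian of $G$. Put

$$\bar L=3\kappa L,\qquad\bar\sigma=\sqrt\kappa\,\sigma,\qquad\bar\rho=\kappa^{3/2}\rho,$$

$$\Psi(c)=\min_x\{\Phi(x)+L\|x-c\|^2\},\qquad P(z)=LJ^\top M(z)^{-1}J,\qquad H(z)=2LI-4LP(z).$$

By Proposition 1 in Appendix C, the field $G_c$ is $L$-strongly monotone and has a unique zero $Z(c)$. This zero determines both derivatives of the envelope $\Psi$:

$$\nabla\Psi(c)=2L\big(c-J^\top Z(c)\big),\qquad\nabla^2\Psi(c)=H(Z(c)).\tag{2}$$

## 4 Proposed Algorithm for Minimax Optimization

ERGDA moves a center $c_t$ so as to decrease $\Psi$, while keeping a point $z_t$ close to $Z(c_t)$. It takes a descent step when the estimated gradient is large. Otherwise it searches for negative curvature, and either takes an escape step or stops.

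The outer parameters are

$$\delta=\frac{\epsilon}{128},\qquad\eta=\frac{\epsilon}{32L},\qquad\eta_H=\frac{\gamma}{32\bar\rho},\qquad T=\Big\lceil\frac{16\Delta}{\eta\epsilon}+\frac{40\Delta}{\gamma\eta_H^2}\Big\rceil,$$

$$B=2\sqrt\kappa\,(\sqrt{L\Delta}+LD)+3L\eta_H,\qquad Q=\lceil\log_4(3\sqrt\kappa B/\delta)\rceil,\qquad\Lambda=1+\lfloor\log_2(QT)\rfloor.$$

The inner stepsize is $\alpha=2^{-12}L/\bar L^2$. Each subroutine may fail with a probability $p'$ that is fixed in the proof. The routine **Mean** is the robust mean estimator of Lemma 9.

**Algorithm 1: ERGDA (one run)**

1. Set $c_0=x_0$ and $z_0=\mathrm{Track}(c_0,(x_0,y_0/\sqrt\kappa),\text{fresh})$.
2. For $t=0,\dots,T-1$:
   - Set $g_t=2L(c_t-J^\top z_t)$.
   - If $\|g_t\|\ge\epsilon/2$, take the *descent step* $c_{t+1}=c_t-\eta g_t/\|g_t\|$.
   - Otherwise compute $(u,h)=\mathrm{Curvature}(z_t)$.
     - If $h>-\gamma/2$, **return** $\hat x=J^\top\mathrm{Track}(c_t,z_t,\text{fresh})$.
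     - If $h\le-\gamma/2$, take the *escape step* $c_{t+1}=c_t\pm\eta_Hu$, with a fresh uniform sign.
   - Set $z_{t+1}=\mathrm{Track}(c_{t+1},z_t,\text{tree})$.

**Algorithm 2: Track$(c,z,\text{mode})$**

Repeat $Q$ times: obtain an estimate $\hat G$ of $G(z)$, and set $z\leftarrow\mathrm{Contract}(z,\hat G-2LJc)$. Then return $z$.

- In *fresh* mode, $\hat G$ is computed by Mean with accuracy $\delta/\sqrt\kappa$.
- In *tree* mode, number all tree requests of the run as $z^{(1)},z^{(2)},\dots$. Let $i^-$ be $i$ with its lowest nonzero binary digit cleared.
  - If $i^-=0$ or $\bar L\|z^{(i)}-z^{(i^-)}\|>\bar\sigma$, compute $\hat G_i$ by Mean with accuracy $\delta/\Lambda$.
  - Otherwise apply Mean with that accuracy to $G(z^{(i)};\xi)-G(z^{(i^-)};\xi)$, and add the result to $\hat G_{i^-}$ to obtain $\hat G_i$.

The tree lets us exploit cancellation among the random escape steps. Their contribution to the estimation cost will depend on the sum of their squared lengths.

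**Algorithm 3: Contract$(a,v)$**

1. If $v=0$, return $a$. Otherwise start from $a_0=a$, $v_0=v$ and run $K=\lceil9/(\alpha L)\rceil$ steps of
$$a_{k+1}=a_k-\alpha v_k,\qquad v_{k+1}=v_k+G(a_{k+1};\xi_k)-G(a_k;\xi_k).$$
2. Repeat this independently $O(\log(1/p'))$ times. Discard the endpoints with $\|a_K-a\|>2\|v\|/L$.
3. For each remaining endpoint, estimate $G(a_K)-G(a)+v$ to accuracy $\|v\|/16$ by applying Mean to same-sample differences. Return the endpoint whose estimate has the smallest norm, or $a$ if none remains.

Negative curvature of $H(z)$ corresponds to a large eigenvalue of $P(z)$. An accurate product with $P(z)$ requires solving a stochastic linear system, which is too expensive to do at every power iteration. We instead use a cheap *probe* with constant relative variance and small bias. Its parameters are

$$\theta=\frac{\gamma}{96L},\quad n=\Big\lceil\Big(\frac{32\log(170d_1)}{\theta}\Big)^2\Big\rceil,\quad\beta=\frac1{32\sqrt n},\quad r=\frac{\beta L}{32\bar\rho},\quad K'=\Big\lceil\frac{2\log(4/\beta)}{\alpha L}\Big\rceil.$$

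For $\|u\|\le r$, let $R^0(u)=J^\top s_{K'}$, where $s_0=0$ and

$$s_{k+1}=s_k-\alpha\big(G(z+s_k;\xi_k)-G(z;\xi_k)-LJu\big).\tag{3}$$

The probe is the random map $R(u)=\frac{\|u\|}{r}R^0\big(\frac{ru}{\|u\|}\big)$, with $R(0)=0$.

**Algorithm 4: Curvature$(z)$**

1. Draw $u_0\sim N(0,I_{d_1})$. For $t<n$, set $u_{t+1}=u_t+\beta R_t(u_t)$, using independent probes $R_t$.
2. Draw $t$ uniformly from $\{0,\dots,n-1\}$. The candidate is $u_t/\|u_t\|$, or any unit vector if $u_t=0$.
3. Generate $O(\log(1/p'))$ independent candidates in this way. For each candidate $u$, estimate $\mathbb E\langle u,R(u)\rangle$ by Mean with accuracy $\theta$.
4. Return the candidate with the largest estimate $\hat\lambda$, together with $h=2L-4L\hat\lambda$.

## 5 Convergence Analysis

The two theorems are proved in Appendices A and B.

### 5.1 Main Theorem for Minimax Optimization

**Theorem 1.** Let Assumptions 1, 2 and 3 hold. Let $p\in(0,1)$, and suppose

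$$0<\gamma\le L,\qquad 0<\epsilon\le \frac{L\gamma}{\kappa^{3/2}\rho}.\tag{4}$$

Then ERGDA, with a query cap and at most $\lceil\log_2(2/p)\rceil$ independent runs, returns an $(\epsilon,\gamma)$-SOSP of $\Phi$ with probability at least $1-p$. The number of stochastic gradients is

$$\tilde O\left(\frac{\kappa^{3/2}L\sigma\Delta}{\epsilon^3}+\frac{\kappa^5L^2\rho^2\Delta}{\gamma^5}+\kappa^2\Big(\frac{L^2\Delta}{\gamma\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{L^2}{\gamma^2}\Big)\right).\tag{5}$$

Since $\nabla^2\Phi\succeq-LI$ everywhere, the restriction $\gamma\le L$ excludes only vacuous curvature requirements. An $\epsilon$ that violates (4) can be reduced until it satisfies (4).

**Corollary 1.** Treat $L,\sigma,\rho,\Delta$ as constants. Under (4), the complexity is $\tilde O(\kappa^{3/2}\epsilon^{-3}+\kappa^5\gamma^{-5})$. In particular, for $\epsilon\le L^2/\bar\rho$, ERGDA finds an $(\epsilon,\sqrt{\kappa^{3/2}\rho\epsilon})$-SOSP with $\tilde O(\kappa^{3/2}\epsilon^{-3})$ stochastic gradients.

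*Proof.* By (4), the terms $\kappa^2\gamma^{-1}\epsilon^{-2}$ and $\kappa^2\epsilon^{-2}$ are $O(\kappa^{1/2}\epsilon^{-3})$, and $\kappa^2\gamma^{-2}=O(\kappa^5\gamma^{-5})$. The choice $\gamma=\sqrt{\bar\rho\epsilon}$ satisfies (4) and gives $\kappa^5\gamma^{-5}=O(\kappa^{5/4}\epsilon^{-5/2})$. ∎

### 5.2 Matching Lower Bounds

Let $\xi_1,\xi_2,\dots$ be independent samples. A query names a point $(x,y)$ and an index $i$, and receives $\nabla F(x,y;\xi_i)$. Queries may be adaptive and randomized, and may reuse samples.

**Theorem 2.** There is a universal constant $c_0>0$ with the following property. Let $\kappa\ge8$, $(x_0,y_0)=0$ and $D=\sqrt{\Delta/\mu}$. Consider any algorithm that makes at most $N$ queries and outputs $\hat x$.

**(a)** Suppose

$$\epsilon\le c_0\min\Big\{\frac{\sigma}{\sqrt\kappa},\frac{\sqrt\kappa\rho\sigma^2}{L^2},\frac{\sqrt\kappa L\Delta}{\sigma}\Big\},\qquad N\le c_0\frac{\kappa^{3/2}L\sigma\Delta}{\epsilon^3}.$$

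Then on some instance satisfying Assumptions 1, 2′ and 3, we have $\|\nabla\Phi(\hat x)\|>\epsilon$ with probability at least $3/4$.

**(b)** Suppose (4) holds and

$$\gamma\le c_0\min\Big\{L,\frac{\kappa\rho\sigma}{L},\kappa(\rho^2\Delta)^{1/3}\Big\},\qquad N\le c_0\frac{\kappa^5L^2\rho^2\Delta}{\gamma^5}.$$

Then on some instance satisfying Assumptions 1, 2 and 3, the output is not an $(\epsilon,\gamma)$-SOSP with probability at least $3/4$.

In both cases the dimension is polynomial in the problem parameters and inverse tolerances.

For fixed $L,\sigma,\rho,\Delta$, all these accuracy conditions follow from (4) once $\gamma$ is below a constant independent of $\kappa$. In that range the complexity is $\tilde\Theta(\kappa^{3/2}\epsilon^{-3}+\kappa^5\gamma^{-5})$.

## 6 Conclusion

An $(\epsilon,\sqrt{\kappa^{3/2}\rho\epsilon})$-SOSP of (1) costs $\tilde\Theta(\kappa^{3/2}\epsilon^{-3})$ stochastic gradients, the same as a first-order stationary point. A stricter curvature tolerance adds $\tilde\Theta(\kappa^5\gamma^{-5})$ in the range (4). Our lower bound for this second term uses Assumption 2, and we do not prove it under Assumption 2′. We also do not address the bilevel theorem of Xian et al.

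## A Minimax Optimization: Proof of Theorem 1

We use Proposition 1 throughout. We first analyze the subroutines, then the decrease of $\Psi$, and finally the cost of the tree estimator.

### A.1 The Inner Loop

**Lemma 1.** Contract$(a,v)$ uses $\tilde O(\kappa^2)$ queries. With probability at least $1-p'$, its output $a^+$ satisfies $\|G(a^+)-G(a)+v\|\le\|v\|/4$.

*Proof.* Strong monotonicity and mean-squared smoothness give

$$\mathbb E_k\|v_{k+1}\|^2\le(1-2\alpha L+\alpha^2\bar L^2)\|v_k\|^2\le(1-\alpha L)\|v_k\|^2.$$

Hence $\|v_K\|_{\rm rms}\le e^{-9/2}\|v\|\le\|v\|/64$.

Let $E_k=G(a_k)-G(a)+v$. Then $E_k-v_k$ is a martingale started at zero, so

$$\mathbb E\|E_K-v_K\|^2\le\alpha^2\bar L^2\sum_k\mathbb E\|v_k\|^2\le\frac{\alpha\bar L^2}{L}\|v\|^2=2^{-12}\|v\|^2.$$

Thus $\|E_K\|_{\rm rms}\le\|v\|/32$, and $\|E_K\|\le\|v\|/16$ with probability at least $3/4$. Such an endpoint is not discarded, because $L\|a_K-a\|\le\|E_K-v\|\le2\|v\|$.

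With probability at least $1-p'$, some repetition produces such an endpoint and all estimates in step 3 are accurate. The selected residual then has norm at most $3\|v\|/16$.

Finally, $K=O(\kappa^2)$. The differences in step 3 have variance at most $(2\bar L\|v\|/L)^2$, so each estimate costs $\tilde O(\kappa^2)$. ∎

If $\|\hat G-G(z)\|\le\delta'$ and Contract succeeds, one round of Track gives $\|G_c(z^+)\|\le\frac14\|G_c(z)\|+\frac54\delta'$. After $k$ such rounds,

$$\|G_c(z)\|\le4^{-k}\|G_c(z_{\rm start})\|+\tfrac53\delta'.\tag{6}$$

### A.2 The Curvature Search

Fix $z$, and write $M=M(z)$ and $P=P(z)$.

**Lemma 2.** A probe costs $\tilde O(\kappa^2)$ queries. For all $u,u'$, evaluated with the same samples,

$$\|R(u)-R(u')\|_{\rm rms}\le4\|u-u'\|,\qquad\big\|\mathbb E[R(u)-R(u')]-P(u-u')\big\|\le\beta\|u-u'\|.$$

*Proof.* The cost is $2K'=\tilde O(\kappa^2)$.

First let $\|u\|,\|u'\|\le r$. Let $s_k,s_k'$ be the corresponding sequences (3), and put $d_k=s_k-s_k'$ and $b=u-u'$. As in Lemma 1,

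$$\big\|d_k-\alpha\big(G(z+s_k;\xi_k)-G(z+s_k';\xi_k)\big)\big\|_{\rm rms}\le(1-\alpha L/2)\|d_k\|_{\rm rms}.$$

So $\|d_{k+1}\|_{\rm rms}\le(1-\alpha L/2)\|d_k\|_{\rm rms}+\alpha L\|b\|$, and by induction $\|d_k\|_{\rm rms}\le2\|b\|$. The input $0$ produces the zero sequence, so also $\|s_k\|_{\rm rms},\|s_k'\|_{\rm rms}\le2r$.

The Jacobian of $G$ is $\bar\rho$-Lipschitz. By Cauchy–Schwarz,

$$\mathbb E\|G(z+s_k)-G(z+s_k')-Md_k\|\le\frac{\bar\rho}2\,\mathbb E\big[(\|s_k\|+\|s_k'\|)\|d_k\|\big]\le4\bar\rho r\|b\|.$$

Let $d^*=LM^{-1}Jb$, so that $\|d^*\|\le\|b\|$ and $J^\top d^*=Pb$. Since $\|I-\alpha M\|\le1-\alpha L/2$,

$$\|\mathbb Ed_{k+1}-d^*\|\le(1-\alpha L/2)\|\mathbb Ed_k-d^*\|+4\alpha\bar\rho r\|b\|.$$

Therefore

$$\|\mathbb Ed_{K'}-d^*\|\le\big(e^{-\alpha LK'/2}+8\bar\rho r/L\big)\|b\|\le\tfrac\beta2\|b\|.$$

On the ball of radius $r$, the map $R^0$ is thus $2$-Lipschitz in the rms norm, and $u\mapsto\mathbb ER^0(u)-Pu$ is $(\beta/2)$-Lipschitz. Both maps vanish at $0$. Applying Lemma 10 to each finishes the proof. ∎

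**Lemma 3.** Curvature$(z)$ uses $\tilde O(\kappa^2L^2/\gamma^2)$ queries. With probability at least $1-p'$, it returns a unit vector $u$ and a number $h$ such that

$$\lambda_{\min}(H(z))\ge h-\gamma/8,\qquad u^\top H(z)u\le h+\gamma/8.$$

*Proof.* The routine uses $\tilde O(\theta^{-2})$ probes, which gives the cost. Let $\lambda\in[0,1]$ be the largest eigenvalue of $P$, with unit eigenvector $e$. Recall that $\beta^2n=2^{-10}$.

*Step 1: the iterates grow.* Run a second sequence with the same probes, starting from the reflected point $u_0'=u_0-2\langle e,u_0\rangle e$. The two sequences have the same law. Put $X_t=(u_t-u_t')/(1+\beta\lambda)^t$, and condition on $u_0$. Lemma 2 gives

$$\mathbb E_t\|X_{t+1}\|^2\le\frac{1+2\beta\lambda+18\beta^2}{(1+\beta\lambda)^2}\|X_t\|^2\le(1+18\beta^2)\|X_t\|^2.$$

Hence $\mathbb E\|X_t\|^2\le2\|X_0\|^2$ for $t\le n$. Since $Pe=\lambda e$,

$$\langle e,X_{t+1}-X_t\rangle=\frac{\beta\,\langle e,R_t(u_t)-R_t(u_t')-P(u_t-u_t')\rangle}{(1+\beta\lambda)^{t+1}}.$$

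This increment has conditional mean at most $\beta^2\|X_t\|$ in absolute value, and conditional variance at most $16\beta^2\|X_t\|^2$. Summing the means and the martingale parts separately gives

$$\|\langle e,X_n-X_0\rangle\|_{\rm rms}\le\sqrt2\,(\beta^2n+4\beta\sqrt n)\|X_0\|\le\|X_0\|/4.$$

Now $|\langle e,X_0\rangle|=\|X_0\|=2|\langle e,u_0\rangle|$. So $\|X_n\|\ge|\langle e,u_0\rangle|$ with conditional probability at least $3/4$. Also $|\langle e,u_0\rangle|\ge1/2$ with probability at least $0.6$. When both events hold, one of $u_n,u_n'$ has norm at least $(1+\beta\lambda)^n/4$. By symmetry,

$$\Pr\big(\|u_n\|\ge(1+\beta\lambda)^n/4\big)\ge0.225.\tag{7}$$

*Step 2: growth forces large Rayleigh quotients.* Let $\tau_t=\lambda-u_t^\top Pu_t/\|u_t\|^2\ge0$, with $\tau_t=0$ if $u_t=0$. Lemma 2 with $u'=0$ gives

$$\mathbb E_t\|u_{t+1}\|^2\le\exp\big(2\beta(\lambda-\tau_t)+18\beta^2\big)\|u_t\|^2.$$

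Hence the variable

$$Y=\|u_n\|^2\exp\Big(2\beta\sum_{t<n}\tau_t-2\beta\lambda n-18\beta^2n\Big)$$

has mean at most $d_1$. With probability at least $1/8$, both $Y\le10d_1$ and the event in (7) hold. In that case no $u_t$ is zero, and $\log(1+\beta\lambda)\ge\beta\lambda-\beta^2/2$ yields

$$2\beta\sum_{t<n}\tau_t\le\log(160d_1)+19\beta^2n\le\log(170d_1).$$

The average of the $\tau_t$ is then at most $16\log(170d_1)/\sqrt n\le\theta/2$. So each candidate satisfies $u^\top Pu\ge\lambda-\theta$ with probability at least $1/16$.

*Step 3: selection.* With probability at least $1-p'$, some candidate has this property and every estimate is within $\theta+\beta\le2\theta$ of its value $u^\top Pu$. The returned pair then satisfies $\hat\lambda\ge\lambda-3\theta$ and $u^\top Pu\ge\hat\lambda-2\theta$. The claim follows from $H=2LI-4LP$ and $12L\theta=\gamma/8$. ∎

### A.3 Descent and Escape Steps

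Define an *ideal run* as follows. Whenever an estimate in Track, a call to Contract or a call to Curvature violates its guarantee, replace its output by an exact answer, namely the true mean, root or eigenpair. The real and ideal runs agree until the first violation.

Let $N_1$ and $N_2$ count the descent and escape steps. Put $\eta_t=\|c_{t+1}-c_t\|$, with $c_{t+1}=c_t$ once the run has stopped. By (4), $\eta\le\eta_H$.

**Lemma 4.** An ideal run has the following properties.

1. Every tree request made while tracking $c_{t+1}$ lies within $3\eta_t$ of $Z(c_{t+1})$.
2. $\frac{\eta\epsilon}4\,\mathbb EN_1+\frac{\gamma\eta_H^2}{10}\,\mathbb EN_2\le\Delta$.
3. Any returned point is an $(\epsilon,\gamma)$-SOSP of $\Phi$.

*Proof.* **Part 1.** A tree estimate is a sum of at most $\Lambda$ estimates, so its error is at most $\delta$. By (6) and the choice of $Q$, a call to Track that starts with residual at most $B$ ends with residual at most $2\delta$ in tree mode, and at most $2\delta/\sqrt\kappa$ in fresh mode.

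Since $\Phi$ is $2\kappa L$-smooth, $\|\nabla\Phi(x_0)\|\le2\sqrt{\kappa L\Delta}$. The initial residual is therefore at most $\|\nabla\Phi(x_0)\|+(1+\sqrt\kappa)LD\le B$.

Suppose $\|G_{c_t}(z_t)\|\le2\delta=L\eta/2$ and a step is taken. Then $\|G_{c_{t+1}}(z_t)\|\le\frac52L\eta_t\le B$. By (6), all residuals in the next call are at most $3L\eta_t$, and the last is at most $2\delta$. Induction and strong monotonicity prove part 1. They also give $\|z_t-Z(c_t)\|\le\epsilon/(64L)$, so by (2) and (4),

$$\|g_t-\nabla\Psi(c_t)\|\le\epsilon/32,\qquad\|H(z_t)-\nabla^2\Psi(c_t)\|\le\gamma/16.\tag{8}$$

**Part 2.** The envelope is $2L$-smooth. A descent step therefore decreases it by at least

$$\eta(\epsilon/2-\epsilon/32)-L\eta^2\ge\eta\epsilon/4.$$

At an escape step, Lemma 3 and (8) give $u^\top\nabla^2\Psi(c_t)u\le-5\gamma/16$. The random sign cancels the linear term in expectation. Since $\nabla^2\Psi$ is $8\bar\rho$-Lipschitz, the expected decrease is at least

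$$\tfrac5{32}\gamma\eta_H^2-\tfrac43\bar\rho\eta_H^3\ge\tfrac1{10}\gamma\eta_H^2.$$

Sum over $t<T$ and use $\Psi(c_0)-\inf\Psi\le\Delta$.

**Part 3.** At termination, $\|g_t\|<\epsilon/2$ and $H(z_t)\succeq-\frac58\gamma I$. The final point $\hat z=(\hat x,\hat y/\sqrt\kappa)$ satisfies $\|G_{c_t}(\hat z)\|\le\epsilon/(64\sqrt\kappa)$. Hence

$$\|\hat z-z_t\|\le\frac{\epsilon}{32L},\qquad\|\nabla_yf(\hat x,\hat y)\|\le\frac{\epsilon}{64\kappa},\qquad\|\hat y-y^*(\hat x)\|\le\frac{\epsilon}{64L}.$$

It follows that

$$\|\nabla\Phi(\hat x)\|\le\|\nabla_xf(\hat x,\hat y)\|+\frac\epsilon{64}\le2L\|\hat x-c_t\|+\frac\epsilon{32}\le\|g_t\|+\frac{3\epsilon}{32}<\epsilon.$$

The point $z^\circ=(\hat x,y^*(\hat x)/\sqrt\kappa)$ is within $\epsilon/(16L)$ of $z_t$. So $\|H(z^\circ)-H(z_t)\|\le\gamma/4$ by (4), and $H(z^\circ)\succeq-\gamma I$. Proposition 1(d) completes the proof. ∎

### A.4 Cost of the Tree Estimator

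**Lemma 5.** The expected number of queries spent on tree estimates in an ideal run is

$$\tilde O\Big(T+\frac{\bar\sigma^2}{\epsilon^2}+\frac{\bar L\bar\sigma\Delta}{\epsilon^3}+\frac{\bar L^2\Delta}{\gamma\epsilon^2}\Big).$$

*Proof.* At most $\Lambda$ requests have $i^-=0$, and each costs $\tilde O(1+\bar\sigma^2/\epsilon^2)$. Every other request costs $\tilde O(1+W_i/\epsilon^2)$, where

$$W_i=\min\{\bar\sigma^2,\ \bar L^2\|z^{(i)}-z^{(i^-)}\|^2\}.$$

Write $Z(c_{t+1})-Z(c_t)=m_t+b_t$, where $m_t=Z'(c_t)(c_{t+1}-c_t)$ at escape steps and $m_t=0$ otherwise. Because of the random signs, the $m_t$ are martingale differences, and $\|m_t\|\le2\eta_t$.

By Proposition 1(b), $\|b_t\|\le2\eta$ at descent steps and $\|b_t\|\le2\bar\rho\eta_H^2/L$ at escape steps. Lemma 4 and (4) give

$$\mathbb E\sum_t\|b_t\|\le\frac{8\Delta}\epsilon+\frac{20\bar\rho\Delta}{L\gamma}\le\frac{28\Delta}\epsilon,\qquad\mathbb E\sum_t\eta_t^2\le\frac{\Delta}{8L}+\frac{10\Delta}\gamma\le\frac{11\Delta}\gamma.\tag{9}$$

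Request $i$ is made while tracking $c_{t(i)}$, where $t(i)=\lceil i/Q\rceil$ is deterministic. For indices $i\le QT$ that are never requested, set $z^{(i)}=Z(c_{t(i)})$. Then $e_i=z^{(i)}-Z(c_{t(i)})$ satisfies $\|e_i\|\le3\eta_{t(i)-1}$. With $I_i=\{t:t(i^-)\le t<t(i)\}$,

$$z^{(i)}-z^{(i^-)}=e_i-e_{i^-}+\sum_{t\in I_i}m_t+\sum_{t\in I_i}b_t.$$

For any vectors $a$ and $b$,

$$\min\{\bar\sigma^2,\bar L^2\|a+b\|^2\}\le2\bar L^2\|a\|^2+2\bar L\bar\sigma\|b\|.$$

This follows by treating the cases $\bar L\|b\|\ge\bar\sigma$ and $\bar L\|b\|<\bar\sigma$ separately. Since $I_i$ is deterministic, orthogonality of the $m_t$ gives

$$\mathbb EW_i\le6\bar L^2\,\mathbb E\Big[\|e_i\|^2+\|e_{i^-}\|^2+\sum_{t\in I_i}\|m_t\|^2\Big]+2\bar L\bar\sigma\,\mathbb E\sum_{t\in I_i}\|b_t\|.$$

Group the indices by the position of their lowest nonzero binary digit. Within each of the $\Lambda$ groups, the intervals $[i^-,i]$ are disjoint, and hence so are the sets $I_i$. Therefore

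$$\sum_i\mathbb EW_i\le\Lambda\Big(6\bar L^2(9Q+4)\,\mathbb E\sum_t\eta_t^2+2\bar L\bar\sigma\,\mathbb E\sum_t\|b_t\|\Big).$$

Substituting (9) proves the lemma. ∎

### A.5 Completing the Proof

We have $T=O(1+L\Delta/\epsilon^2+\bar\rho^2\Delta/\gamma^3)$ and $\mathbb EN_2=O(\bar\rho^2\Delta/\gamma^3)$. The expected cost of an ideal run has four parts.

- The fresh estimates cost $\tilde O(1+\kappa^2\sigma^2/\epsilon^2)$.
- The calls to Contract cost $\tilde O(\kappa^2T)$.
- The at most $N_2+1$ calls to Curvature cost $\tilde O\big((1+\bar\rho^2\Delta/\gamma^3)\,\kappa^2L^2/\gamma^2\big)$.
- The tree estimates cost the amount in Lemma 5.

Since $\gamma\le L$, the sum has an upper bound $\mathcal N$ of the form (5). Abort a run if it would exceed $4\mathcal N$ queries.

By Markov's inequality, an ideal run exceeds this cap with probability at most $1/4$. By Lemma 4, $\mathbb E(N_1+N_2)\le T/4$, so it exhausts its $T$ iterations with probability at most $1/4$. It therefore returns an $(\epsilon,\gamma)$-SOSP with probability at least $1/2$.

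Perform up to $m=\lceil\log_2(2/p)\rceil$ independent runs, and output the first returned point. All ideal runs fail to return with probability at most $p/2$. Each run makes at most $(2Q+1)(T+2)$ subroutine calls. With

$$p'=\frac{p}{2m(2Q+1)(T+2)},$$

the real and ideal runs differ with probability at most $p/2$. This proves Theorem 1. ∎

## B Lower Bounds: Proof of Theorem 2

Apart from the problem parameters, the symbols in this appendix are local to it. We treat cases (a) and (b) together.

### B.1 Two Hard Minimization Problems

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $T\ge1$ be an integer and $k$ a positive multiple of $256$. Let $R\ge1$, with $R=1$ in case (a), and put $n=\lceil4096R^2T^2\rceil$.

The variable is $y=(y_1,\dots,y_T)$ with $y_j\in\mathbb R^{kn}$. Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm(kn)^{-1/2}\}^{kn}$. Set $s_0=1$ and $s_j=\langle u_j,\pi(y_j)\rangle$, and define

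$$q(y)=-\sum_{j=1}^T\psi(s_{j-1})\phi(s_j)+\sum_{j=1}^Tr(y_j).$$

In **case (a)**, take

$$\pi(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad\psi(s)=\Gamma(4s-1),\qquad\phi(s)=1+s,\qquad r(v)=\int_0^{\|v\|}\Gamma(t-1)\,dt.$$

In **case (b)**, take $\pi(v)=\big(1-\Gamma(\|v\|^2/R^2-1)\big)v$ and $r(v)=\|v\|^2/2$. Let $\phi$ and $\psi$ be fixed smooth, even, nonnegative functions that are constant outside $[-2,2]$ and satisfy:

- $\phi(s)=s^2$ on $[-1,1]$;
- $\psi=0$ on $[-\frac14,\frac14]$, $\psi$ is convex on $[-1,1]$, and $\psi(s)\ge1$ for $|s|\ge1$.

A sample $\xi=(g_1,\dots,g_T)$ is uniform on $\{1,\dots,k\}^T$. Split the coordinates of each block into $k$ groups of size $n$. Let $u_j^{(g)}$ be $u_j$ with all coordinates outside group $g$ set to zero. Define

$$\hat\phi_j=1+k\langle u_j^{(g_j)},\pi(y_j)\rangle\ \text{ in case (a)},\qquad\hat\phi_j=k\,\mathbf 1\{g_j=1\}\,\phi(s_j)\ \text{ in case (b)}.$$

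In both cases $\mathbb E_\xi\hat\phi_j=\phi(s_j)$. With $\chi(s)=\Gamma(8|s|-1)$, the sample function is

$$q(y;\xi)=q(y)-\sum_{j=1}^T\omega_j\big(\hat\phi_j-\phi(s_j)\big),\qquad\omega_j=\psi(s_{j-1})\Big(1-\Gamma\Big(\sum_{i\ge j}\chi(s_i)\Big)\Big).\tag{10}$$

Its mean is $q(y)$.

**Lemma 6.** There is a universal constant $C\ge1$ such that the following hold.

1. $q(0)-\inf q\le CT$, $\|\nabla^2q\|\le C$, and $\nabla^2q$ is $C$-Lipschitz.
2. At every $y$, both $\|\nabla q(y;\xi)-\nabla q(y)\|$ and $\|\nabla^2q(y;\xi)\|$ are at most $C\sqrt k$. This holds for every $\xi$ in case (a), and in root mean square in case (b).
3. Suppose $|s_T|<1/8$. In case (a), $\|\nabla q(y)\|\ge1/16$. In case (b), either $\|\nabla q(y)\|\ge R-C$ or $\lambda_{\min}(\nabla^2q(y))\le-1$.

*Proof.* **Part 1.** The first three derivatives of $\pi$, and the second and third derivatives of $r$, are bounded independently of the dimension and of $R$. Each product $\psi(s_{j-1})\phi(s_j)$ is bounded, has bounded derivatives up to order three, and involves at most two consecutive blocks.

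For $l=2,3$, the $l$-th derivative of $q$ in a direction $v$ is therefore

$$O\Big(\sum_j(\|v_{j-1}\|+\|v_j\|)^l\Big)=O(\|v\|^l),$$

where $v_0=0$. The gap bound follows from $r\ge0=r(0)$.

**Part 2.** The function $\omega_j$ and all its derivatives vanish unless $|s_{j-1}|>1/4$ and $|s_i|<1/4$ for all $i\ge j$. At any point, at most one index $j$ meets this condition.

Let $\Sigma=\sum_{i\ge j}\chi(s_i)$. Its Hessian is block diagonal and bounded. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$, and so $\|\nabla\Sigma\|^2=O(\Sigma)$. Only points with $\Sigma\le1$ matter. Thus $\omega_j$ and its first two derivatives are $O(1)$.

The function $\hat\phi_j-\phi(s_j)$ and its first two derivatives are $O(\sqrt k)$ in case (a), because $\|ku_j^{(g)}\|=\sqrt k$ and $\|\pi\|\le1$. In case (b) they are $O(|k\mathbf 1\{g_j=1\}-1|)$, which has root mean square $O(\sqrt k)$. The product rule gives the claim.

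**Part 3, case (a).** Let $j\ge1$ be the first index with $s_j<1/2$. Then $\psi(s_{j-1})=1$, and

$$\nabla_{y_j}q=\nabla r(y_j)-m\,\pi'(y_j)u_j,\qquad m=1+\psi'(s_j)\phi(s_{j+1})\ge1.$$

The second term of $m$ is absent if $j=T$.

Put $\tau=(1+\|y_j\|^2)^{-1/2}$. The matrix $\pi'(y_j)$ multiplies the radial direction by $\tau^3$ and its orthogonal complement by $\tau$. If $\|y_j\|\le1$, then $\nabla r(y_j)=0$, and the gradient norm is at least $2^{-3/2}$.

If $\|y_j\|>1$, then $\|\pi(y_j)\|>1/\sqrt2$, so the angle between $u_j$ and $y_j$ exceeds $45^\circ$. The angle between $\pi'(y_j)u_j$ and $y_j$ then also exceeds $45^\circ$. Since $\nabla r(y_j)$ is a nonnegative multiple of $y_j$,

$$\|\nabla_{y_j}q\|\ge\frac{\max\{\tau^3,\Gamma(\|y_j\|-1)\}}{\sqrt2}\ge\frac{5^{-3/2}}{\sqrt2}>\frac1{16}.$$

**Part 3, case (b).** Let $j\ge1$ be the first index with $|s_j|<1$. If $\|y_j\|\ge R$, the regularizer gives $\|\nabla_{y_j}q\|\ge R-C$. Otherwise $\pi$ is the identity near $y_j$. The second derivative of $q$ along $u_j$ in block $j$ is then

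$$1-2\psi(s_{j-1})-\psi''(s_j)\phi(s_{j+1})\le-1,$$

where the last term is again absent if $j=T$. ∎

**Lemma 7.** Any algorithm that makes $N<Tk/256$ gradient queries to (10) outputs a point with $|s_T|<1/8$ with probability at least $3/4$. The probability includes the choice of the $u_j$.

*Proof.* Define the *stage-$j$ oracle* by replacing $\psi(s_i)$ and $\chi(s_i)$ with zero for all $i\ge j$, both in $q$ and in (10). It agrees with the true oracle on the open set

$$U_j=\{y:\ |s_i|<1/8\text{ for all }i\ge j\}.$$

In this oracle the two occurrences of $\phi(s_j)$ cancel. It therefore depends on $(u_j,g_j)$ only through $\hat\phi_j$, and does not depend on $(u_i,g_i)$ for $i>j$.

Run the algorithm against these oracles, starting at stage $1$.

- In case (a), each stage ends after $k/256$ queries. Stage $T$ therefore never ends.
- In case (b), stage $j$ ends just after its first query to a sample with $g_j=1$. No value $g_j$ is exposed before stage $j$. A query in that stage either exposes a fresh value, or reuses one known to differ from $1$. Each query thus ends a stage with conditional probability at most $1/k$. By Markov's inequality, stage $T$ ends with probability at most $N/(kT)<1/256$. If it does, we stop the simulation.

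Treat the output as one more query. Consider a query chosen in stage $j$, and condition on the algorithm's randomness and on everything exposed so far. The vectors $u_i$ with $i>j$ are still uniform. So is $u_j$ in case (b). In case (a), at most $k/256$ groups of $u_j$ are exposed. Together they have norm at most $1/16$, so they contribute at most $1/16$ to $|s_j|$.

For each $i\ge j$, the unexposed coordinates contribute to $s_i$ a centered variable of variance at most $2R^2/(kn)$. By Chebyshev's inequality, its absolute value reaches $1/16$ with probability at most $512R^2/(kn)$. A union bound over at most $Tk$ queries and $T$ blocks gives total probability at most $1/8$.

Outside these two bad events, every query made in stage $j$ lies in $U_j$. The simulated and true runs then coincide, and the output has $|s_T|<1/8$. ∎

### B.2 Lifting to a Minimax Problem

For $\alpha,\lambda>0$, let $\tilde q(y;\xi)=\alpha\lambda^2q(y/\lambda;\xi)$, with mean $\tilde q(y)$. Following Zhang et al. (2026b), define

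$$F(x,y;\xi)=\tilde q(y;\xi)-\mu\|y-ax\|^2,\qquad a=\sqrt{\kappa/8}.$$

Let $k$ be the largest multiple of $256$ with $C\alpha\sqrt k\le L/2$. Let $T$ be the largest integer with $C\alpha\lambda^2T\le\Delta/2$. Suppose that, for a sufficiently small universal $c_1>0$,

$$\alpha\le c_1\mu,\qquad C\alpha/\rho\le\lambda\le\sigma/L,\qquad\alpha\lambda^2\le c_1\Delta.\tag{11}$$

Then $k$ and $T$ are positive, and

$$Tk=\Theta\Big(\frac{L^2\Delta}{\alpha^3\lambda^2}\Big).\tag{12}$$

**Lemma 8.** Under (11), the instance satisfies Assumptions 1, 2 and 3 and the initial conditions of Theorem 2. In case (a) it also satisfies Assumption 2′. Moreover:

1. If $\|\nabla\Phi(x)\|\le\epsilon$, then $\|\nabla\tilde q(ax)\|\le5\epsilon/\sqrt\kappa$.
2. If $x$ is an $(\epsilon,\gamma)$-SOSP and (4) holds, then $\nabla^2\tilde q(ax)\succeq-(14\gamma/\kappa)I$.

*Proof.* By Lemma 6, $\tilde q$ is $\mu$-smooth and has a $\rho$-Lipschitz Hessian. This gives Assumptions 1 and 3.

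The quadratic term has smoothness $2\mu(1+a^2)\le L/2$. The noise is at most $C\alpha\lambda\sqrt k\le\sigma$, and $\|\nabla^2\tilde q(y;\xi)\|\le L/2$, each in the sense of Lemma 6(2). Integrating the Hessian along segments gives Assumption 2′ in case (a), and Assumption 2 in case (b).

We have $\tilde q(0)-\inf\tilde q\le\Delta/2$, and hence $\|\nabla\tilde q(0)\|^2\le\mu\Delta$. Also

$$\Phi(x)\ge\tilde q(ax),\qquad\Phi(0)\le\tilde q(0)+\frac{\|\nabla\tilde q(0)\|^2}{2\mu},\qquad\|y^*(0)\|\le\frac{\|\nabla\tilde q(0)\|}{\mu}.$$

These inequalities give the initial conditions.

At $y^*=y^*(x)$, optimality gives $\nabla\Phi(x)=2\mu a(y^*-ax)=a\nabla\tilde q(y^*)$. If $\|\nabla\Phi(x)\|\le\epsilon$, then $\|y^*-ax\|\le\epsilon/(2\mu a)$. Hence $\|\nabla\tilde q(ax)\|\le3\epsilon/(2a)\le5\epsilon/\sqrt\kappa$, which is claim 1.

Differentiating the optimality condition gives

$$\nabla^2\Phi(x)=2\mu a^2A(2\mu I-A)^{-1},\qquad A=\nabla^2\tilde q(y^*).$$

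An eigenvalue $-b\in[-\mu,0)$ of $A$ produces an eigenvalue of $\nabla^2\Phi(x)$ that is at most $-\frac23a^2b=-\kappa b/12$. So $A\succeq-(12\gamma/\kappa)I$ at an $(\epsilon,\gamma)$-SOSP. By (4),

$$\|\nabla^2\tilde q(ax)-A\|\le\frac{\rho\epsilon}{2\mu a}\le\frac{\sqrt2\,\gamma}{\kappa}.$$

This proves claim 2. ∎

**Proof of Theorem 2.** One query to $F$ can be simulated by one query to $q$. Suppose $N<Tk/256$, and apply Lemma 7 to the output $a\hat x/\lambda$. By averaging, there is a fixed choice of the $u_j$ for which this point has $|s_T|<1/8$ with probability at least $3/4$. We work on that event.

**(a)** Take $\lambda=\sigma/L$ and $\alpha=100\epsilon/(\sqrt\kappa\lambda)$. For small $c_0$, the conditions on $\epsilon$ imply (11). Lemma 6 gives

$$\|\nabla\tilde q(a\hat x)\|\ge\alpha\lambda/16>5\epsilon/\sqrt\kappa.$$

Hence $\|\nabla\Phi(\hat x)\|>\epsilon$ by Lemma 8. By (12), $Tk=\Theta(\kappa^{3/2}L\sigma\Delta\epsilon^{-3})$.

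**(b)** Take $\alpha=15\gamma/\kappa$, $\lambda=C\alpha/\rho$ and $R=C+1+5\epsilon/(\sqrt\kappa\alpha\lambda)$. For small $c_0$, the conditions on $\gamma$ imply (11). Lemma 6 gives

$$\|\nabla\tilde q(a\hat x)\|>5\epsilon/\sqrt\kappa\qquad\text{or}\qquad\lambda_{\min}(\nabla^2\tilde q(a\hat x))\le-15\gamma/\kappa.$$

By Lemma 8, $\hat x$ is not an $(\epsilon,\gamma)$-SOSP. By (12), $Tk=\Theta(\kappa^5L^2\rho^2\Delta\gamma^{-5})$.

In both cases, the stated bound on $N$ implies $N<Tk/256$ when $c_0$ is small. The dimension $d_1=d_2=Tkn$ is polynomial. ∎

## C Auxiliary Propositions and Lemmas

Parts (c) and (d) below are, up to constants, due to Zhou et al. (2026). We include a proof in our coordinates.

**Proposition 1.** Under Assumptions 1, 2 and 3, we have $-LI\preceq\nabla^2\Phi\preceq2\kappa LI$, and the following hold.

**(a)** $\langle v,M(z)v\rangle\ge L\|v\|^2$ for all $v$, and $M$ is $\bar\rho$-Lipschitz. Moreover,

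$$\|G(z;\xi)-G(z)\|_{\rm rms}\le\bar\sigma,\qquad\|G(z;\xi)-G(z';\xi)\|_{\rm rms}\le\bar L\|z-z'\|.$$

**(b)** $G_c$ has a unique zero $Z(c)$, and $\|z-Z(c)\|\le\|G_c(z)\|/L$. The Jacobian $Z'$ has norm at most $2$ and is $(4\bar\rho/L)$-Lipschitz.

**(c)** $P(z)$ is symmetric with $0\preceq P(z)\preceq I$, and $H$ is $4\bar\rho$-Lipschitz. The identities (2) hold. The envelope $\Psi$ is $2L$-smooth, has an $8\bar\rho$-Lipschitz Hessian, and satisfies $\inf\Phi\le\Psi\le\Phi$.

**(d)** If $H(x,y^*(x)/\sqrt\kappa)\succeq-\gamma I$, then $\nabla^2\Phi(x)\succeq-\gamma I$.

*Proof.* By Jensen's inequality, $\|\nabla^2f\|\le L$. With derivatives evaluated at $(x,\sqrt\kappa w)$, we have

$$M(z)=\begin{pmatrix}f_{xx}+2LI&\sqrt\kappa f_{xy}\\-\sqrt\kappa f_{yx}&-\kappa f_{yy}\end{pmatrix}.$$

Let $S(z)=f_{xx}-f_{xy}f_{yy}^{-1}f_{yx}$. Then $-LI\preceq S\preceq(L+\kappa L)I$. The implicit function theorem gives $\nabla^2\Phi(x)=S(x,y^*(x)/\sqrt\kappa)$.

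**(a)** The off-diagonal blocks cancel in $\langle v,Mv\rangle$, and both diagonal blocks are at least $LI$. The change of variables has norm $\sqrt\kappa$. It therefore multiplies the noise, the smoothness constant and the Hessian Lipschitz constant by at most $\kappa^{1/2}$, $\kappa$ and $\kappa^{3/2}$, respectively. Finally, $\kappa L+2L\le\bar L$.

**(b)** A continuous strongly monotone map on Euclidean space is a bijection, and strong monotonicity gives the distance bound. By (a), $\|M^{-1}\|\le1/L$, so $M^{-1}$ is $(\bar\rho/L^2)$-Lipschitz. The remaining claims follow from $Z'(c)=2LM(Z(c))^{-1}J$.

**(c)** Block inversion gives $P=L(S+2LI)^{-1}$. So $P$ is symmetric, $0\preceq P\preceq I$, and $\|H\|\le2L$. The Lipschitz bound for $H$ follows from the one for $M^{-1}$.

The equation $G_c(x,w)=0$ says that $\sqrt\kappa w=y^*(x)$ and $\nabla\Phi(x)+2L(x-c)=0$. Thus $J^\top Z(c)$ is the minimizer in the strongly convex problem defining $\Psi(c)$. Differentiation gives (2), and (b) then gives the regularity of $\Psi$. The bounds $\inf\Phi\le\Psi\le\Phi$ follow from the definition.

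**(d)** An eigenvalue $\lambda\in[-L,0)$ of $S$ corresponds to the eigenvalue $2L\lambda/(\lambda+2L)\le\lambda$ of $H$. ∎

The next estimator is classical; see Hsu & Sabato (2016).

**Lemma 9 (Mean).** Suppose $\|U-\mathbb EU\|_{\rm rms}\le V$. From $O\big((1+V^2/\delta^2)\log(2/p')\big)$ independent copies of $U$, one can estimate $\mathbb EU$ to accuracy $\delta$ with probability at least $1-p'$.

*Proof.* Form $\lceil8\log(1/p')\rceil$ averages of $1+\lceil36V^2/\delta^2\rceil$ copies each. Call an average *good* if it lies within $\delta/3$ of $\mathbb EU$. Each average is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-p'$.

Return an average that lies within $2\delta/3$ of more than half of the averages, or any average if there is none. When more than half are good, every good average qualifies, and every qualifying average lies within $2\delta/3$ of a good one. ∎

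**Lemma 10.** Let $\varphi$ be a $C$-Lipschitz map from the Euclidean ball of radius $r$ into a normed space, with $\varphi(0)=0$. Then $\tilde\varphi(u)=\frac{\|u\|}r\varphi\big(\frac{ru}{\|u\|}\big)$, with $\tilde\varphi(0)=0$, is $2C$-Lipschitz on the whole space.

*Proof.* The map $\tilde\varphi$ is $C$-Lipschitz on every sphere centered at the origin, and on every ray from the origin. Suppose $\|u\|\le\|u'\|$ and $u'\ne0$. Let $u''=\|u\|u'/\|u'\|$, the projection of $u'$ onto the ball of radius $\|u\|$. Then $\|u-u''\|\le\|u-u'\|$ and $\|u''-u'\|\le\|u-u'\|$. The triangle inequality through $u''$ gives the claim. ∎
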